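# How Much Log-Barrier Helps Exploration in Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-Barrier Stochastic Gradient Bandit (LB-SGB) was recently shown to reach average sub-optimality $\epsilon$ within $\mathcal O(\Delta^{-2}\epsilon^{-5})$ samples, where $\Delta$ is the minimum reward gap. We determine how far this guarantee can be improved. For each number of arms $K$, we find the worst-case regret of LB-SGB, up to logarithmic factors, for **every** constant learning rate and barrier parameter. Under the best tuning, it is $\widetilde\Theta(\sqrt T)$ for $K\le4$ and $\widetilde\Theta(T^{(3K-6)/(5K-8)})$ for $K\ge5$. Hence, from five arms on, no constant tuning is minimax optimal. The barrier does give a polynomial gain: as $K$ grows, the exponent of the gap-free sample complexity tends to $5/2$ with it and to $3$ without it. We also find the optimal joint dependence on $\epsilon$ and $\Delta$. The main obstruction is an instance with deterministic rewards on which the policy locks onto the second-best arm before the barrier takes effect.

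## 1 Introduction

The Stochastic Gradient Bandit (SGB) is REINFORCE with a softmax policy on a Multi-Armed Bandit. It is a standard model for studying exploration in Policy Gradient (PG) methods [1, 2]. Its main weakness is that early noise can make the optimal arm unlikely, after which the gradient pointing toward that arm is very small.

Cesani, Papini and Restelli [3] address this with a log-barrier, which they identify with the log-determinant of the Fisher information. With constant hyperparameters, their algorithm LB-SGB has sample complexity $\mathcal O(K^{11/2}\Delta^{-2}\epsilon^{-5})$ and regret $\mathcal O(K^{11/10}\Delta^{-2/5}T^{4/5})$. Classical bandit algorithms have regret $\widetilde{\mathcal O}(\sqrt{KT})$ whatever the gaps [4]. The difference could come from the analysis, from the tuning, or from the algorithm itself.

The closest lower bound is due to Lattimore [5]. It concerns a diffusion approximation of unregularized SGB, with a number of arms that grows with the horizon. It does not cover the barrier, whose purpose is to undo the failure that it exploits.

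**Contributions.** We study LB-SGB in discrete time, as defined in [3].

- We construct an instance on which LB-SGB prefers the wrong arm for a long time despite the barrier (Theorem 4.3), and prove a matching instance-dependent upper bound (Theorem 5.1).
- We characterize the worst-case regret for all learning rates and barrier parameters (Theorem 5.2).
- We deduce that the barrier improves the worst-case exponent exactly when $K\ge5$, and that it then falls short of $\sqrt T$ (Corollary 5.3).
- We determine the best sample complexity in terms of $\epsilon$ and $\Delta$. It is at most $\widetilde{\mathcal O}(K^2\epsilon^{-5/2})$ without any gap assumption, and no exponent below $5/2$ holds for all $K$ (Theorem 5.4).

All proofs are in Appendix B.

## 2 Preliminaries

**Notation.** We write $\mathbb E_t$ for expectation given the history before round $t$. The letters $c,C$ denote positive constants that may change between lines. The notation $\widetilde\Theta$ hides factors depending only on $K$, and powers of $\log T$ or $\log(1/\epsilon)$.

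**$K$-armed Bandit.** An instance consists of $K\ge2$ reward distributions on $[-1,1]$, with means $r(a)$. Arm $1$ is optimal, and $\Delta_a:=r(1)-r(a)$. An instance is *$\Delta$-separated* if any two means differ by at least $\Delta$. Our upper bounds allow ties, and our hard instances have none.

**The LB-SGB Algorithm.** Fix a learning rate $\alpha>0$ and a barrier parameter $\eta\in(0,\infty]$, and let $\lambda:=1/\eta$. Start from $\theta_0=0$. In round $t$, draw $a_t$ from $\pi_t(a)\propto e^{\theta_t(a)}$, observe its reward $R_t$, and set
$$\theta_{t+1}(a)=\theta_t(a)+\alpha\big[R_t(\mathbb 1\{a_t=a\}-\pi_t(a))+\lambda(1-K\pi_t(a))\big].\tag{1}$$
SGB is the case $\eta=\infty$. Summing (1) over the arms shows that $\sum_a\theta_t(a)=0$.

**Regret and Sample Complexity.** Let $\delta_t:=\sum_a\pi_t(a)\Delta_a$ and $\mathrm{Reg}_T:=\mathbb E\sum_{t=0}^{T-1}\delta_t$. We write $\mathcal R_T(\alpha,\eta)$ for the supremum of $\mathrm{Reg}_T$ over all instances.

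The sample complexity $T^*(\epsilon,\Delta)$ is the least $T$ for which some pair $(\alpha,\eta)$ gives $\mathrm{Reg}_T\le\epsilon T$ on every $\Delta$-separated instance. This is the average-iterate criterion of [3, Section 5.2]. We write $T^*_{\rm SGB}$ when only $\eta=\infty$ is allowed.

Throughout, $T\ge2$ and
$$k:=\max\{K,4\},\quad \omega:=\frac{k-2}{k-1},\quad n:=\min\Big\{T,\frac\eta\alpha\Big\},$$
$$L:=\log(8KT^2),\quad\beta:=\alpha L^2,\quad\zeta:=K\lambda+\beta .$$

## 3 How Log-Barrier Acts on the Dynamics

In this section, we introduce coordinates in which the rewards and the barrier have separate effects.

**Inverse Weights.** Define
$$U_t(a):=e^{\alpha\lambda t-\theta_t(a)},\qquad h_t:=\Big(\sum_a\frac1{U_t(a)}\Big)^{-1},\qquad S_t:=\alpha\sum_{j<t}h_j,\qquad s_t:=1+S_t .$$
We call $S_t$ the *clock*. Since the logits sum to zero, the definitions and the AM–GM inequality give
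$$\pi_t(a)=\frac{h_t}{U_t(a)},\qquad\prod_aU_t(a)=e^{K\alpha\lambda t},\qquad h_t\le\frac{e^{\alpha\lambda t}}K.\tag{2}$$
The Fisher determinant computed in [3] is $\prod_a\pi_t(a)$, so $h_t$ is $e^{\alpha\lambda t}$ times its $K$-th root.

**Lemma 3.1 (Linear Drift).** *Let $\alpha\le1/2$ and $K\lambda\le1$. Then $|\log(U_{t+1}(a)/U_t(a))|\le2\alpha$ and*
$$U_{t+1}(a)-U_t(a)=\big(\Delta_a+K\lambda-\delta_t+\chi_t(a)\big)\alpha h_t+\xi_t(a),$$
*where $0\le\chi_t(a)\le2\alpha$, $\ \mathbb E_t\xi_t(a)=0$, $\ |\xi_t(a)|\le8\alpha U_t(a)$ and $\mathbb E_t\xi_t(a)^2\le8\alpha^2h_tU_t(a)$.*

The term $K\lambda-\delta_t$ is common to all arms, so it cancels from differences of inverse weights. The next lemma controls the noise in these differences through
$$m_t:=\Big(\beta\max_{j\le t}s_jU_j(1)\Big)^{1/2}\ \ge\sqrt\beta .$$

**Lemma 3.2 (Tracking).** *There are absolute constants $c_0\in(0,1)$ and $C_1\ge1$ with the following property. If $\alpha\ge1/T$ and $\zeta\le c_0$, then with probability at least $1-1/T$, for all $t\le T$ and all $a$:*

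*(a) $U_t(a)\le C_1s_t$ and $U_t(1)\le2+C_1\zeta S_t\le2s_t$;*

*(b) $|U_t(a)-U_t(1)-\Delta_aS_t|\le\frac14\Delta_aS_t+W_t$, where $W_t:=C_1(\zeta S_t+m_t)\le s_t/8$;*

*(c) $s_t\le4(U_t(1)+S_t)$.*

Thus the rewards determine the *differences* of the inverse weights, and the barrier determines their *product*. By (2), the product changes by at most a factor $e^K$ during the first $n$ rounds. Our main lower bound exploits this delay.

## 4 Limitations of LB-SGB

In this section, we identify four sources of regret. The constants $c_K>0$ depend only on $K$.

**Slow Steps and Bias.** The *staircase* is the $1/K$-separated instance with deterministic rewards $r(a)=1-(a-1)/K$.

**Lemma 4.1 (Slow Steps and Bias).** *For all $\alpha,\eta$, on the staircase,*
$$\mathrm{Reg}_T\ge c_K\big(\min\{T,1/\alpha\}+T\min\{1,\lambda\}\big).$$

**Noise.** Large steps prevent the algorithm from resolving small gaps, whatever the barrier.

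**Lemma 4.2 (Noise).** *For all $\alpha,\eta$, there is a $(c_K\min\{1,\alpha\}/\log T)$-separated instance on which*
$$\mathrm{Reg}_T\ge c_K\min\{1,\alpha\}\,T/\log^2T.$$

**Lock-in.** These two lemmas leave room for $\sqrt T$ regret at $\alpha\approx\lambda\approx T^{-1/2}$. The next result rules it out.

**Theorem 4.3 (Lock-in).** *Let $K\ge5$, $\zeta\le c_0$ and $\alpha\le g\le1/K$. Consider the $g$-separated instance with deterministic rewards*
$$r(1)=1,\qquad r(2)=1-g,\qquad r(a)=-\frac{a-3}K\quad(a\ge3).$$
*On this instance,*
$$\mathrm{Reg}_T\ge c_K\min\Big\{gn,\ \Big(\frac{\sqrt\alpha}g\Big)^{K-2}\Big\}.$$

The intuition is as follows. With constant probability, early sampling noise leaves $U_t(1)-U_t(2)\approx\sqrt\alpha$, which favors arm $2$. The gap removes this offset only when the clock reaches $\sqrt\alpha/g$. Meanwhile, each of the $K-2$ poor arms has $U_t(a)\approx S_t$, so the product law forces $h_t\le U_t(2)\lesssim\alpha^{-1/2}S_t^{-(K-2)}$. Every poor arm therefore slows the clock, until the barrier takes effect after about $\eta/\alpha$ rounds.

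The two terms of the minimum are both equal to $(\sqrt\alpha\,n)^\omega$ at
$$g^*:=\sqrt\alpha\,(\sqrt\alpha\,n)^{-1/(K-1)}.\tag{3}$$

## 5 Convergence of LB-SGB

In this section, we show that the four sources above account for all of the worst-case regret.

### 5.1 Instance-dependent Regret

**Theorem 5.1 (Regret Upper Bound).** *There are absolute constants $C,C_2$ such that, if $\alpha\ge1/T$, $\zeta\le c_0$ and $z\ge C_2\zeta$, then on every instance*
$$\mathrm{Reg}_T\le T\max_{a:\Delta_a<z}\Delta_a+CK\Big(\frac L\alpha+\lambda T\Big)+\sum_{a:\Delta_a\ge z}\min\Big\{CL\Delta_an,\ L^3\Big(\frac{CL\sqrt\alpha}{\Delta_a}\Big)^{k-2}\Big\}.$$
*Each term of the last sum is at most an absolute constant times $L^3(\sqrt\alpha\,n)^\omega$.*

The last sum matches Theorem 4.3. Up to logarithmic factors, no arrangement of the gaps causes a more expensive lock-in.

### 5.2 Worst-case Regret and Sample Complexity

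**Theorem 5.2 (Regret for Every Tuning).** *For all $K\ge2$, $\alpha>0$ and $\eta\in(0,\infty]$, let*
$$\Psi:=\min\Big\{T,\ \frac1\alpha+\alpha T+\frac T\eta+\Big(\sqrt\alpha\,\min\Big\{T,\frac\eta\alpha\Big\}\Big)^{\frac{k-2}{k-1}}\Big\}.$$
*Then, with $C$ an absolute constant,*
$$\frac{c_K}{\log^2T}\,\Psi\ \le\ \mathcal R_T(\alpha,\eta)\ \le\ CKL^3\,\Psi .$$

For $K\le4$, the fourth term is dominated by the first two. For $K\ge5$, it creates a further trade-off: ending a lock-in sooner requires a larger $\alpha/\eta$, which increases either the noise or the bias.

**Corollary 5.3 (Best Tuning).** *We have*
$$\inf_{\alpha,\eta}\mathcal R_T(\alpha,\eta)=\widetilde\Theta\big(T^{\frac{3k-6}{5k-8}}\big),\qquad\inf_\alpha\mathcal R_T(\alpha,\infty)=\widetilde\Theta\big(T^{\frac{2k-4}{3k-4}}\big).$$
*The first rate is attained by $\alpha=1/\eta=T^{-(2k-2)/(5k-8)}$.*

The tuning in [3] uses the separation $\Delta$. The next result allows this too.

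**Theorem 5.4 (Optimal Sample Complexity).** *Let $0\le\Delta\le1/K$, $\ 0<\epsilon\le c_K$ and $\bar\Delta:=\max\{\Delta,\epsilon\}$. Then*
$$T^*(\epsilon,\Delta)=\widetilde\Theta\Big(\frac1\epsilon\min\Big\{\bar\Delta^{-(2-4/k)},\ \big(\epsilon\sqrt{\bar\Delta}\big)^{-\omega}\Big\}\Big),\qquad T^*_{\rm SGB}(\epsilon,\Delta)=\widetilde\Theta\Big(\frac{\bar\Delta^{-(2-4/k)}}\epsilon\Big).$$
*Moreover, $T^*(\epsilon,0)\le CK^2\epsilon^{-5/2}\log^4(K/\epsilon)$ for an absolute constant $C$.*

### 5.3 Discussion

Table 1 compares these rates with earlier ones. In the gap-free case, the barrier lowers the exponent of $1/\epsilon$ by $\frac{(k-2)(k-4)}{2k(k-1)}$. With ten arms, for example, the exponent falls from $13/5$ to $7/3$, whereas classical algorithms attain $2$. When $\Delta$ is known and $K\ge5$, the barrier gives a polynomial gain exactly when $\epsilon$ is polynomially larger than $\Delta^{3/2-2/K}$.

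*Table 1: Sample complexity for fixed $K$. The first three rows were proved for Markov Decision Processes.*

| Reference | Sample complexity | Method |
|---|---|---|
| Zhang et al. [6] | $\widetilde{\mathcal O}(\epsilon^{-6})$ | Log-barrier, clipping |
| Yuan et al. [7] | $\widetilde{\mathcal O}(\epsilon^{-6})$ | Log-barrier |
| Ding et al. [8] | $\widetilde{\mathcal O}(\epsilon^{-9/2})$ | Log-barrier, momentum |
| Cesani et al. [3] | $\mathcal O(\Delta^{-2}\epsilon^{-5})$ | LB-SGB |
| Lattimore [9] | $\widetilde{\mathcal O}(\Delta^{-2}\epsilon^{-1})$ | SGB |
| **This work**, gap-free | $\widetilde\Theta(\epsilon^{-3+4/k})$ | SGB |
| **This work**, gap-free | $\widetilde\Theta(\epsilon^{-5/2+3/(2k-2)})$ | LB-SGB |

## 6 Conclusion

We determined the worst-case regret of LB-SGB for every constant tuning. The known $\epsilon^{-5}$ guarantee improves to a gap-free $\epsilon^{-5/2}$, and no smaller exponent holds for all numbers of arms. The remaining distance from $\epsilon^{-2}$ is due to the algorithm, whose barrier needs about $\eta/\alpha$ rounds to correct an early mistake.

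Our lower bounds allow the hyperparameters to depend on $K$, $T$, $\epsilon$ and $\Delta$, but not to change during a run. They concern the average iterate and do not restrict last-iterate guarantees. We have not optimized the logarithmic factors or the constants $c_K$.

## A Detailed Related Works

**Regret of SGB.** For two arms, Baudry et al. [2] locate the transition from logarithmic to polynomial regret at a learning rate of the order of the gap. Lemma 4.2 is a finite-horizon version of this obstruction that holds for every barrier. Exponential potentials like the one in its proof appear in [2, 5]. Lattimore [9] proves regret $\mathcal O(K\log K\log T/\alpha)$ when $\alpha$ is at most of order $\Delta_{\min}^2/(\Delta_{\max}\log T)$, where $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme positive gaps to the best arm. Diffusion analogues appear in [5, 10]. Both [5] and [9] use the conservation of $\sum_a\theta_t(a)$, and use $e^{-\theta_t(a)}$ to bound the logits from below.

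**Lower Bounds for SGB.** The idea of using two nearly tied arms and many poor ones, so that noise selects a winner, is due to Lattimore [5]. For the unregularized diffusion with logarithmically many arms, he obtains linear regret at learning rates above the order of the squared gap. His proof tracks a hyperbolic sine of the logit difference, which is closely related to our $U_t(1)-U_t(2)$. Theorem 4.3 treats the discrete algorithm, includes the barrier, and gives the tight cost for each fixed $K\ge5$.

**Log-Barrier PG.** Agarwal et al. [11] show that approximate stationary points of the regularized objective are nearly optimal. The analyses in [3, 6, 7, 8] combine this property with bounds on gradient norms. Theorem 5.1 follows the trajectory directly instead.

## B Proofs

We use the following standard fact (cf. [12]). If $X_j$ are martingale differences with $|X_j|\le x$, then
$$\exp\Big(\pm\frac1x\sum_{j<t}X_j-\frac1{x^2}\sum_{j<t}\mathbb E_jX_j^2\Big)\ \text{ is a supermartingale.}\tag{4}$$
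This follows from $e^y\le1+y+y^2$ for $|y|\le1$. By Ville's inequality, the process ever exceeds $e^L$ with probability at most $e^{-L}$.

### B.1 Proofs for Section 3

Here all constants are absolute.

**Proof of Lemma 3.1.** By (1), $U_{t+1}(a)=U_t(a)e^y$, where
$$y=\alpha\big[K\lambda\pi_t(a)-R_t(\mathbb 1\{a_t=a\}-\pi_t(a))\big].$$
We have $|y|\le2\alpha\le1$ and $\mathbb E_ty=\alpha\pi_t(a)(K\lambda+\Delta_a-\delta_t)$. Also,
$$\mathbb E_ty^2\le2\alpha^2\big[\pi_t(a)^2+\pi_t(a)(1-\pi_t(a))\big]=2\alpha^2\pi_t(a).$$
Set $\xi_t(a):=U_t(a)(e^y-\mathbb E_te^y)$. The claims follow from $U_t(a)\pi_t(a)=h_t$, $\ 0\le e^y-1-y\le y^2$ and $|e^y-1|\le2|y|$. ∎

**Proof of Lemma 3.2.** Let
$$M_t(a):=\sum_{j<t}\xi_j(a),\qquad V_t(a):=\sum_{j<t}U_j(a)\,\alpha h_j,\qquad\bar U_t(a):=\max_{j\le t}U_j(a).$$

*Concentration.* Apply (4) to $\xi_j(a)\mathbb 1\{8\alpha U_j(a)\le x\}$ for both signs, every arm, and every $x=8\alpha2^i$ with $0\le i\le3T$. With probability at least $1-8KTe^{-L}=1-1/T$,
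$$|M_t(a)|\le xL+8\alpha V_t(a)/x\quad\text{whenever }8\alpha\bar U_t(a)\le x.$$
We have $\bar U_t(a)\le e^T$ and $V_t(a)\le\alpha T\bar U_t(a)^2$. So some grid point lies between $\max\{8\alpha\bar U_t(a),\sqrt{\alpha V_t(a)/L}\}$ and twice this number. Using it gives
$$|M_t(a)|\le10\sqrt{\alpha LV_t(a)}+16\alpha L\bar U_t(a)\qquad(t\le T).\tag{5}$$
The right-hand side is nondecreasing in $t$. We work on this event.

*Part (a).* By Lemma 3.1, (5) and $V_t(a)\le\bar U_t(a)S_t$,
$$\bar U_t(a)\le1+(\Delta_a+\zeta)S_t+100\alpha LS_t+\big(\tfrac14+16\alpha L\big)\bar U_t(a).$$
For small $c_0$, this gives $\bar U_t(a)\le2+C(\Delta_a+\zeta)S_t$, and (a) follows. In particular,
$$m_t\le\sqrt{2\beta}\,s_t.\tag{6}$$

*Part (b).* Let $H:=\max_{j\le t}|U_j(a)-U_j(1)-\Delta_aS_j|$. Then $V_t(a)\le V_t(1)+(\Delta_aS_t+H)S_t$. By Lemma 3.1, (5) and (a),
$$H\le C\alpha Ls_t+20\sqrt{\alpha LV_t(1)}+10\sqrt{\alpha LS_t(\Delta_aS_t+H)}.$$
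The last term is at most $\frac15(\Delta_aS_t+H)+125\alpha LS_t$. Hence
$$H\le\tfrac14\Delta_aS_t+C\alpha Ls_t+25\sqrt{\alpha LV_t(1)}.$$

We split the sum $V_t(1)$ at $S_j=1/\alpha$. Since $\alpha h_j\le\alpha U_j(1)\le s_j$, we have $\alpha h_j/s_j\le2\log(s_{j+1}/s_j)$. The terms with $S_j\le1/\alpha\le T$ therefore contribute at most $2\log(4T)\,m_t^2/\beta\le2Lm_t^2/\beta$. For the other terms, (a) gives $U_j(1)\le C\zeta S_j$, so they contribute at most $C\zeta S_t^2$. Thus
$$\alpha LV_t(1)\le2m_t^2+C\zeta^2S_t^2 .$$
Together with $\alpha Ls_t\le m_t+\zeta S_t$, this proves the main inequality of (b). By (6), decreasing $c_0$ ensures $W_t\le s_t/8$.

*Part (c).* By (2) and (b), $1\le\max_aU_t(a)\le U_t(1)+\frac52S_t+\frac18s_t$. Add $S_t$ to both sides and rearrange. ∎

### B.2 Proofs for Section 4

Here constants may depend on $K$. Write $q_t:=1-\pi_t(1)$ and $N:=\mathbb E\sum_{t<T}q_t$.

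Each logit moves by at most $\alpha(1+K\lambda)$ per round. If $K\lambda\le1$ and $t\le1/(8\alpha)$, it follows that $\pi_t(1)\le e^{1/2}\pi_t(2)$, so $q_t\ge1/3$. Hence, on every instance,
$$K\lambda\le1\ \Longrightarrow\ N\ge\tfrac1{24}\min\{T,1/\alpha\}.\tag{7}$$

**Proof of Lemma 4.1.** On the staircase, $q_t/K\le\delta_t\le q_t$. By (1),
$$\frac{\mathbb E\theta_T(1)}\alpha=\sum_{t<T}\mathbb E\big[\pi_t(1)\delta_t+K\lambda q_t-(K-1)\lambda\big]\le(1+K\lambda)N-(K-1)\lambda T.$$
Let $j\le T-1$ be the last round with $\theta_j(1)\ge0$. For $j<t<T$, another arm has a positive logit, so $q_t\ge1/2$. Since also $q_0\ge1/2$, we get $T-j\le2\sum_{t<T}q_t$. Therefore $\mathbb E\theta_T(1)\ge-2\alpha(1+K\lambda)N$. The two bounds give
$$N\ge\frac{(K-1)\lambda T}{3(1+K\lambda)}\ge\frac T{12}\min\{1,K\lambda\}.$$
If $K\lambda>1$, this proves the lemma. Otherwise, combine it with (7). ∎

**Proof of Lemma 4.2.** Let $\ell:=\log T$. We may assume that $K\lambda\le1$ and that $T$ exceeds a constant. Otherwise the staircase suffices, by Lemma 4.1 or because $\delta_0\ge1/(2K)$.

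*Case 1: $\alpha>8\ell$ and $K\lambda T<1/8$.* Use the staircase. If $a_0=2$, the logit of arm $2$ leads all others by at least $\alpha/2$. Each further pull of arm $2$ reduces the lead by at most $\alpha K\lambda$. So the lead stays above $3\alpha/8>3\ell$ while only arm $2$ is pulled. With probability at least $(1-K/T^2)/K$, every pull is of arm $2$, and therefore $\mathrm{Reg}_T\ge cT$.

*Case 2: all other parameters.* Let $\Gamma:=4K(\ell+\alpha)$ and $\gamma:=\alpha/\Gamma$. Use rewards in $\{-1,1\}$ with means $r(a)=\gamma(K-a)/(3K)$. This instance has the required separation, and
$$\gamma q_t/(3K)\le\delta_t\le\gamma q_t/3.$$

With probability at least $1-K/T^2$, no arm is pulled while its probability is below $T^{-3}$. Since $\pi_t(a)\le e^{\theta_t(a)}$, on this event a logit below $-3\ell$ falls by at most $2\alpha T^{-3}$ per round. All logits then stay above $-3(\ell+\alpha)$. Let $\sigma$ be the first time with $|\theta_t(1)|>3K(\ell+\alpha)$. As the logits sum to zero, $\mathbb P(\sigma\le T)\le K/T^2$. Define
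$$f_t:=\exp(-\theta_{t\wedge\sigma}(1)/\Gamma)\in[1/e,e].$$

The variable $G:=R_t(\mathbb 1\{a_t=1\}-\pi_t(1))$ satisfies $\mathbb E_tG^2=\pi_t(1)q_t$ and $\mathbb E_tG=\pi_t(1)\delta_t\le\frac\gamma3\mathbb E_tG^2$. Since $e^y\ge1+y+y^2/3$ for $|y|\le1$, we get $\mathbb E_te^{-\gamma G}\ge1$. Thus, for $t<\sigma$,
$$\mathbb E_tf_{t+1}\ge f_t\,e^{\gamma\lambda(K\pi_t(1)-1)}\ge f_t+\gamma\lambda(1/e-eKq_t).$$
Choose $t\in[T/3,T-1]$ with $\mathbb Eq_t\le2N/T$. Summing up to this time gives
$$\mathbb Ef_t\ge1+\gamma\lambda(T/10-eKN).$$

On the other hand, if $q_t\le e^{-3}$, then $\theta_t(1)$ exceeds every other logit by at least $2$, so $\theta_t(1)\ge1$. By Markov's inequality and $N\ge1/2$,
$$\mathbb Ef_t\le e^{-1/\Gamma}+2e^4N/T+eK/T^2\le1-\frac1{2\Gamma}+\frac{CN}T.$$
So either $N\ge T/(20eK)$ or $CN/T\ge1/(2\Gamma)+\gamma\lambda T/20$. In both cases,
$$\mathrm{Reg}_T\ge c\gamma T\min\{1,\ 1/\Gamma+\gamma\lambda T\}.$$
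If $\alpha\le8\ell$, this is at least $c\alpha T/\ell^2$. If $\alpha>8\ell$, then $\gamma\ge c$ and $K\lambda T\ge1/8$, so it is at least $cT$. ∎

**Proof of Theorem 4.3.** We will choose a small $\kappa\in(0,1)$ depending on $K$, and then a large $A$ depending on $K$ and $\kappa$. In Steps 1–4, the constants $c,C$ depend on neither. Put $B:=\kappa\sqrt\alpha/g$.

If $\alpha n<A$, the theorem follows from (7). If $B<A$, it follows from $\delta_0\ge3/5$. So assume $\alpha n\ge A$ and $B\ge A$. Since $g\ge\alpha$, we have $\sqrt\alpha B\le\kappa$. In particular, $\sqrt\alpha\le\kappa/A$ and $T\ge A/\alpha$, and Lemma 3.2 applies.

*Step 1: a stopped martingale.* On the event of Lemma 3.2, every arm $a\ge3$ satisfies
$$C_1s_t\ge U_t(a)\ge U_t(1)+\tfrac34S_t-\tfrac18s_t\ge s_t/16 .$$
Let $D_t:=U_t(1)-U_t(2)$ and $Z_t:=\sum_{j<t}(\xi_j(1)-\xi_j(2))$. Let $\sigma$ be the first time at which one of the following holds:

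- (i) $t=\lfloor n\rfloor$;
- (ii) $S_t\ge B$;
- (iii) $|D_t|>\sqrt{\alpha/\kappa}$;
- (iv) $U_t(a)\notin[s_t/16,\,C_1s_t]$ for some $a\ge3$.

For $t<\sigma$ we have $\alpha\lambda t\le1$, so (2) gives
$$U_t(1)U_t(2)\le Cs_t^{-(K-2)}.\tag{8}$$
Because $K\ge5$, it follows that
$$U_t(1)+U_t(2)\le|D_t|+2\sqrt{U_t(1)U_t(2)}\le\sqrt{\alpha/\kappa}+Cs_t^{-3/2}\le C.\tag{9}$$
Before $\sigma$, the increments of $Z$ are thus at most $C\alpha$ in absolute value. Those of $S$ are at most $C\alpha\le1$, so $S_\sigma\le2B$. By Lemma 3.1,
$$|D_t-Z_t|\le(g+2\alpha)S_t\le6\kappa\sqrt\alpha\qquad(t\le\sigma).\tag{10}$$
The same lemma gives $\mathbb E_t(Z_{t+1}-Z_t)^2\le16\alpha(U_t(1)+U_t(2))(S_{t+1}-S_t)$. Use (9), compare the sum with an integral, and recall that $\sqrt\alpha B\le\kappa$. For every $x\ge0$, we obtain
$$\sum_{t<\sigma:\,S_t\ge x}\mathbb E_t(Z_{t+1}-Z_t)^2\le C\alpha\big(\sqrt\kappa+(1+x)^{-1/2}\big).\tag{11}$$
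In particular, $\mathbb EZ_\sigma^2\le C\alpha$. Let $F$ be the event that (iii) or (iv) holds at time $\sigma$. By (10) and Chebyshev's inequality, for small $\kappa$ and large $A$,
$$\mathbb P(F)\le C\kappa+1/T\le1/2.\tag{12}$$

*Step 2: early noise favors arm 2.* Let $\rho$ be the minimum of $\sigma$ and the first time with $S_t\ge1/\kappa$.

For $t\le1/(8\alpha)$, all $U_t(a)$ lie in $[e^{-1/4},e^{1/4}]$. So $S_t<1$, every arm has probability at least $c$, and $\pi_t(1)\le1/3$. Compared with pulling arm $3$, whose reward is zero, pulling arm $1$ multiplies $U_{t+1}(1)$ by $e^{-\alpha(1-\pi_t(1))}$ and increases $U_{t+1}(2)$. The two resulting values of $D_{t+1}$ differ by at least $\alpha/4$. Hence $\mathbb E_t(Z_{t+1}-Z_t)^2\ge c\alpha^2$ in these rounds. Outside $F$ we have $\rho>1/(8\alpha)$, so (12) gives $\mathbb EZ_\rho^2\ge c\alpha$.

Apply (4) to the stopped martingale with $x=\sqrt\alpha$. By (11), $\mathbb Ee^{\pm Z_\rho/\sqrt\alpha}\le C$, so $\mathbb EZ_\rho^4\le C\alpha^2$. Since $\mathbb EZ_\rho=0$, Hölder's inequality yields
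$$2\,\mathbb EZ_\rho^+=\mathbb E|Z_\rho|\ge\frac{(\mathbb EZ_\rho^2)^{3/2}}{(\mathbb EZ_\rho^4)^{1/2}}\ge c\sqrt\alpha .$$
The Paley–Zygmund inequality for $Z_\rho^+$ now gives $c_1,p>0$, depending only on $K$, such that
$$\mathbb P(Z_\rho\ge3c_1\sqrt\alpha)\ge p .$$

*Step 3: later noise does not undo this.* By Doob's inequality and (11) with $x=1/\kappa$,
$$\mathbb P\Big(\max_{\rho\le t\le\sigma}|Z_t-Z_\rho|>c_1\sqrt\alpha\Big)\le C\sqrt\kappa .$$
Choose $\kappa\le c_1/6$ small, and then $A$ large, so that this probability and $\mathbb P(F)$ sum to at most $p/2$. By (10), with probability at least $p/2$, the event $F$ fails and
$$D_t\ge c_1\sqrt\alpha\qquad\text{for all }\rho\le t\le\sigma.\tag{13}$$
In these rounds $\pi_t(1)<\pi_t(2)$, so $\delta_t\ge g/2$. We work on this event.

*Step 4: the lock-in is long.* For $t<\rho$, all inverse weights are at most $C/\kappa$. Their product is at least $1$, so $h_t\ge(\kappa/C)^{K-1}/K$. Since $S_\rho\le1/\kappa+1$, we get $\alpha\rho\le(C/\kappa)^K$. For large $A$, this gives $\rho\le n/4$.

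If (i) holds at $\sigma$, then $\sigma-\rho\ge n/2$. Otherwise $S_\sigma\ge B$. Consider the rounds $t<\sigma$ with $S_t\ge B/2$. For large $A$, they all satisfy $t\ge\rho$, and together they advance the clock by at least $B/2-1\ge B/4$. By (8) and (13), each advances it by
$$\alpha h_t\le\alpha U_t(2)\le\frac{C\alpha}{U_t(1)B^{K-2}}\le\frac{C\sqrt\alpha}{B^{K-2}}.$$
There are therefore at least $cB^{K-1}/\sqrt\alpha$ such rounds. Combining the two cases,
$$\mathrm{Reg}_T\ge c\,g\min\Big\{n,\frac{B^{K-1}}{\sqrt\alpha}\Big\}\ge c\,\kappa^{K-1}\min\Big\{gn,\Big(\frac{\sqrt\alpha}g\Big)^{K-2}\Big\}.\qquad∎$$

### B.3 Proofs for Section 5.1

**Proof of Theorem 5.1.** All constants are absolute, and the constants $C$ do not depend on $C_2$. We take $C_2\ge256C_1^2$.

Round $0$ and the failure event of Lemma 3.2 each contribute at most $2$ to the regret. Arms with $\Delta_a<z$ contribute at most the first term of the bound. Work on the event of Lemma 3.2 and fix an arm $b$ with $\Delta_b\ge z$.

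*Step 1: regret in terms of the clock.* For $t\ge1$, (2) gives
$$\Delta_b\pi_t(b)=\frac{Q_t}\alpha\cdot\frac{\alpha h_t}{S_t},\qquad Q_t:=\frac{\Delta_bS_t}{U_t(b)}.$$
Since $h_t\le e^{2\alpha}h_{t-1}$, we have $\alpha h_t/S_t\le3$. Use $x\le3\log(1+x)$ on $[0,3]$, together with $S_1=\alpha/K$ and (2). For every $v<T$,
$$\sum_{t=1}^v\frac{\alpha h_t}{S_t}\le3\log\frac{S_{v+1}}{S_1}\le3(L+\alpha\lambda v).\tag{14}$$
So the rounds with $Q_t\le2$ cost at most $6(L/\alpha+\lambda T)$ for arm $b$. Call the other rounds *locked*.

*Step 2: locked rounds occur early.* Let $t$ be locked and put $m:=m_t$. Lemma 3.2(b) and $C_1\zeta\le\Delta_b/8$ give
$$U_t(1)+\Delta_bS_t/8\le C_1m\le s_t/8.$$
Then (c) gives $s_t\le8S_t$. Hence
$$U_t(1)\le C_1m,\qquad\Delta_bs_t\le64C_1m.\tag{15}$$
By (a), $m^2\le C\zeta s_t(1+\zeta s_t)$. With (15), this gives $C_2^2(\zeta s_t)^2\le C\zeta s_t(1+\zeta s_t)$. For large $C_2$, it follows that $s_t\le1/\zeta\le T$.

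Now (2) and (a) give $e^{\alpha\lambda t}\le\max_aU_t(a)\le C_1T$, so
$$\alpha\lambda t\le CL.\tag{16}$$
There are thus at most $CLn$ locked rounds, and they cost at most $CL\Delta_bn$.

*Step 3: the depth of a lock-in.* For a locked round $t$, let $j\le t$ attain the maximum that defines $m_t$. Then $m_j=m$, and by (15),
$$u:=U_j(1)=\frac{m^2}{\beta s_j}\ge\frac{m\Delta_b}{64C_1\beta}\ge4C_1m .$$
Also by (15), $\zeta s_t\le m$, so $W_j\le W_t\le2C_1m\le u/2$. Applying (b) at times $j$ and $t$ gives, for every arm $a$,
$$U_j(a)\ge\tfrac12(u+\Delta_aS_j),\qquad U_t(a)\le u+2\Delta_as_t.$$
Moreover, $\Delta_as_j\le8(u+\Delta_aS_j)$. This is clear if $S_j\ge1$. If $S_j<1$, then $us_j\ge s_0U_0(1)=1$ gives $u\ge1/2$, while $\Delta_as_j\le4$. Consequently,
$$U_t(a)\le34\,\frac{s_t}{s_j}\,U_j(a).$$

By (2), the product of the inverse weights at time $t$ is at least their product at time $j$. Apply the last inequality to the $K-2\le k-2$ arms other than $1$ and $b$ to get
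$$U_t(1)U_t(b)\ge\frac{u^2}2\Big(\frac{s_j}{34s_t}\Big)^{k-2}.$$
Substituting (15) and $u=m^2/(\beta s_j)$,
$$Q_t\le\frac{Cm^2}{u^2}\Big(\frac{Cm}{\Delta_bs_j}\Big)^{k-2}=C\beta^2\Big(\frac C{\Delta_b}\Big)^{k-2}\Big(\frac m{s_j}\Big)^{k-4}\le\beta\Big(\frac{C\sqrt\beta}{\Delta_b}\Big)^{k-2}.$$
The last step uses $k\ge4$ and (6) at time $j$. By (14) and (16), the locked rounds therefore also cost at most
$$\frac{CL}\alpha\,\beta\Big(\frac{C\sqrt\beta}{\Delta_b}\Big)^{k-2}\le L^3\Big(\frac{CL\sqrt\alpha}{\Delta_b}\Big)^{k-2}.$$
Summing over $b$ proves the bound.

For the last claim, use $\min\{x,y\}\le x^\omega y^{1/(k-1)}$. The powers of $\Delta_a$ cancel, and the power of $L$ is $(2k-1)/(k-1)\le3$. ∎

### B.4 Proofs for Section 5.2

Constants are absolute in the upper bounds and may depend on $K$ in the lower bounds.

**Proof of Theorem 5.2.** *Upper bound.* If $\alpha<1/T$ or $\zeta>c_0$, then $KL^2\Psi\ge c_0T$, and $\mathrm{Reg}_T\le2T$ suffices. Otherwise, apply Theorem 5.1 with $z=C_2\zeta$.

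*Lower bound.* Let $P:=1/\alpha+\alpha T+\lambda T$ and $Y:=(\sqrt\alpha\,n)^\omega$. Lemmas 4.1 and 4.2 give
$$\mathcal R_T(\alpha,\eta)\ge c\min\{T,P\}/\log^2T.$$
This proves the claim if $\alpha\ge1$ or $Y\le CP$. For $\alpha<1$, the latter holds in each of the following cases, with $g^*$ as in (3).

- If $K\le4$, then $Y\le\alpha^{-1/3}(\alpha T)^{2/3}\le P$.
- If $\zeta>c_0$, then $Y\le T^\omega\le CT/L^2\le CP$.
- If $K\ge5$ and $g^*<\alpha$, then $Y=g^*n\le\alpha T$.
- If $K\ge5$ and $g^*>1/K$, then $Y=(\sqrt\alpha/g^*)^{K-2}\le K^{K-2}\le CP$.

In the remaining case, Theorem 4.3 applies with $g=g^*$ and gives $\mathcal R_T(\alpha,\eta)\ge cY$. ∎

**Proof of Corollary 5.3.** Suppose that $\Psi=\epsilon T$ with $\epsilon<1$. Then $\alpha\le\epsilon$, $\ \alpha T\ge1/\epsilon$ and $\eta\ge1/\epsilon$. So $\sqrt\alpha\,n\ge1/(\epsilon\sqrt\alpha)\ge\epsilon^{-3/2}$, and therefore $\epsilon T\ge\epsilon^{-3\omega/2}$. Equivalently,
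$$\epsilon\ge\epsilon_T:=T^{-(2k-2)/(5k-8)}.$$
Conversely, since $\omega\ge2/3$, the choice $\alpha=\lambda=\epsilon_T$ makes each of the four terms at most $\epsilon_TT=T^{(3k-6)/(5k-8)}$.

For $\eta=\infty$, the term $1/\alpha$ decreases in $\alpha$ and the term $(\sqrt\alpha\,T)^\omega$ increases. They are equal at $\alpha=T^{-(2k-4)/(3k-4)}$, where also $\alpha T\le1/\alpha$. ∎

**Proof of Theorem 5.4.** *Upper bounds.* Apply Theorem 5.1 with $z=\bar\Delta/2$. Its first term vanishes if $\Delta\ge\epsilon$, and is at most $\epsilon T/2$ otherwise. For a small absolute $c$, both tunings below satisfy $\zeta\le\min\{c_0,z/C_2\}$.

- With $\eta=\infty$ and $\alpha=c\bar\Delta^{2-4/k}/L^2$, the second term of each minimum gives
$$\mathrm{Reg}_T\le\epsilon T/2+CKL^3\bar\Delta^{-(2-4/k)}.$$
- With $\eta=K/(c\epsilon)$ and $\alpha=c\bar\Delta/L^2$, the last claim of Theorem 5.1 and $1/\bar\Delta\le(\epsilon\sqrt{\bar\Delta})^{-\omega}$ give
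$$\mathrm{Reg}_T\le3\epsilon T/4+CK^2L^4(\epsilon\sqrt{\bar\Delta})^{-\omega}.$$

In each case, take $T$ to be the corresponding rate times $CK^2\log^4(K/\epsilon)$, rounded up. Then $\alpha\ge1/T$ and $\mathrm{Reg}_T\le\epsilon T$. The final claim of the theorem follows from the second tuning, since $\omega\le1$.

*Lower bounds.* Let $T$ be $T^*$ or $T^*_{\rm SGB}$, attained by $(\alpha,\eta)$. The upper bounds give $L\le C\log(1/\epsilon)$. Round $0$ on the staircase gives $\epsilon T\ge1/(2K)$, which proves the claim when $\bar\Delta>c/L^4$. So assume $\bar\Delta\le c/L^4$ for a small $c$.

For small $\epsilon$, Lemma 4.1 gives $\lambda\le C\epsilon$ and $\epsilon T\ge c/\alpha$. Hence $n\ge c/(\alpha\epsilon)$.

If the instance of Lemma 4.2 is $\Delta$-separated, then $\min\{1,\alpha\}\le C\epsilon L^2$. If it is not, then $\min\{1,\alpha\}\le C\Delta L$. Either way,
$$\alpha\le g_0:=C'\bar\Delta L^2$$
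for a large constant $C'$. Our assumption on $\bar\Delta$ then ensures $\zeta\le c_0$ and $g_0\le1/K^2$. For $K\le4$, the bound $\epsilon T\ge c/g_0$ completes the proof.

Let $K\ge5$. Theorem 4.3 applies to every $g\in[g_0,1/K]$, and its instance is $\Delta$-separated. Since $\sqrt\alpha\,n\ge1$, we have $g^*\le\sqrt\alpha\le1/K$.

*Case 1: $g^*\ge g_0$.* Taking $g=g^*$ gives
$$\epsilon T\ge cg^*n=c(\sqrt\alpha\,n)^\omega\ge c\,(\epsilon\sqrt{g_0})^{-\omega}.$$
This case cannot occur when $\eta=\infty$, because then $n=T$, while $cg_0>\epsilon$ for large $C'$.

*Case 2: $g^*<g_0$.* Taking $g=g_0$ gives $\epsilon T\ge c(\sqrt\alpha/g_0)^{K-2}$. Multiplying by $(\epsilon T)^{(K-2)/2}\ge c\alpha^{-(K-2)/2}$ eliminates $\alpha$ and yields
$$\epsilon T\ge c\,g_0^{-(2-4/K)}.$$

Since $g_0=\widetilde\Theta(\bar\Delta)$, both lower bounds follow. ∎
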